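# When Does Stochastic Synchronization Last? A Weak-Noise Criterion for Quorum-Sensing Oscillator Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background**: Matrix inequalities guarantee stochastic synchronization of genetic oscillators when the coupling makes all differences between cells contract. Linear stability applies more widely, but it ignores the rare large fluctuations that occur continually in a large population. Neither test characterizes the collective rhythms that last.

**Results**: We study identical cells coupled through population averages and perturbed by weak, independent, nondegenerate additive noise of variance $\varepsilon$. The synchronous rhythm is assumed linearly stable. We also assume that a single cell driven by this rhythm has finitely many recurrent classes, none of which ties with the rhythm in Freidlin–Wentzell potential. We prove a dichotomy. If the rhythm has the lowest potential, the logarithm of its mean lifetime among $N$ cells is of order $N/\varepsilon$. An infinite population then keeps a mean-square error $O(\varepsilon)$ forever and admits a time-periodic law. Otherwise the mean lifetime saturates as $N$ grows, and we identify its exponent. For weak coupling, under further assumptions on the isolated cell, the criterion compares areas under the phase coupling function.

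**Conclusion**: In this setting, permanent synchronization is decided by a variational problem for one cell. Global contraction is not necessary, and linear stability is not sufficient.

## Background

Quorum sensing lets noisy cellular clocks produce a common rhythm [2]. Li, Chen and Aihara [1] bounded the synchronization error of such networks by a constant times the noise energy, under linear matrix inequalities (LMIs). Related bounds follow from passivity [3] and contraction theory [4]. These conditions force every cell to join the population from every initial state. Self-sustained oscillators need not behave in this way, since a cell may also lock to the population signal at a wrong phase or remain at rest. For such systems the usual test is linear stability [5]. However, many stable cluster states can coexist, and noise can redistribute the oscillators among clusters [6].

Lasting oscillations of noisy infinite populations have been proved for particular models [7, 9] and in a slow–fast regime where the coupling dominates the cell dynamics [8]. The closest predecessors of our criterion concern gradient systems at equilibrium. Herrmann and Tugaut [10] relate their small-noise stationary laws to global minima of the effective potential seen by one particle. Metastability of finite systems on the circle is analyzed through a free energy in [11]. A general genetic oscillator has neither a gradient structure nor a free energy, and its collective phase is neutrally stable.

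This paper determines, for weak noise and under the assumptions below, when a linearly stable quorum-sensing rhythm becomes more durable as cells are added. We use the potential of Freidlin and Wentzell [12], in discrete time as in [13], and the idea of balancing fluxes across cuts [14, 15]. The main difficulty is that the cells generate their own driving signal. The estimates must therefore tolerate feedback, hold uniformly in $N$, and remain valid for unlimited times. Notations are collected in Appendix A.

## Results

### Theoretical Results

We consider $N$ cells with states $x_i\in R^n$,

$$dx_i=b(x_i,s)\,dt+\sqrt\varepsilon\,v\,dw_i,\qquad s=\frac1N\sum_{j=1}^N h(x_j). \tag{1}$$

Here $s$ is the vector of autoinducer levels, and the $w_i$ are independent standard $n$-dimensional Wiener processes. By $N=\infty$ we mean the McKean–Vlasov limit, which is one copy of the equation with $s(t)=\mathbf E\,h(x(t))$. Brackets $\langle\cdot\rangle$ denote the average over cells, or the expectation if $N=\infty$.

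**(A1)** The matrix $v$ is invertible. We have $b(x,s)=Ax+f(x,s)$ with $A$ Hurwitz and $|f(x,s)|\le C(1+|s|)$. The functions $f,h$ are $C^2$ with bounded first and second derivatives.

The drift of the quorum-sensing repressilator in [1, 2] has this form, once its Hill terms are extended smoothly to negative arguments.

**(A2)** The equation $\dot\xi=b(\xi,h(\xi))$ has a nonconstant $T$-periodic solution $\xi$. Its monodromy matrix $M_\parallel$ has a simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. So do all eigenvalues of the monodromy matrix $M_\perp$ of $\dot y=\partial_xb(\xi,h(\xi))y$.

This is linear orbital stability of the noiseless network, for any $N\ge2$. All cells start at $\xi_0=\xi(0)$.

*Definition 1*: The error and the *lifetime* of the rhythm at tolerance $\delta$ are

$$e(t)=\min_\theta\big\langle|x(t)-\xi(\theta)|^2\big\rangle^{1/2},\qquad \tau_\delta=\inf\{t:e(t)\ge\delta\}.$$

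The infinite population is *permanently stochastically synchronous* if there is a $\gamma$ such that, for all small $\varepsilon$,

$$\sup_{t\ge0}\mathbf E|x(t)-\mathbf Ex(t)|^2\le\gamma\varepsilon. \tag{2}$$

Inequality (2) is a counterpart, for noise that never fades, of the disturbance attenuation in [1].

The criterion concerns a single *driven cell*, which receives the signal of the perfectly synchronous population:

$$\dot x=b(x,h(\xi(t)))+v\dot w. \tag{3}$$

For a continuous path $w$ with $w(0)=0$, let $\Phi(x,w)$ be the value at time $T$ of the solution starting at $x$. Put $\varphi=\Phi(\cdot,0)$. The cost of a step from $x$ to $y$ is

$$J(x,y)=\inf\Big\{\tfrac12\int_0^T|\dot w|^2dt:\ \Phi(x,w)=y\Big\}.$$

A path $y_0,\dots,y_k$, $k\ge1$, costs $\sum_l J(y_l,y_{l+1})$. Let $V(x,y)$ be the infimum of the costs of paths from $x$ to $y$. The relation $V(x,y)=V(y,x)=0$ divides $\mathcal A=\{x:V(x,x)=0\}$ into *classes*, one of which is $K_0=\{\xi_0\}$.

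**(A3)** There are finitely many classes $K_0,\dots,K_m$.

This is the usual assumption of Freidlin–Wentzell theory. It allows subharmonic, quasiperiodic and chaotic responses.

Let $V_{ij}$ be the value of $V$ on $K_i\times K_j$. The *potential* $W_j$ is the minimum of $\sum_{i\to l}V_{il}$ over all spanning trees on $\{0,\dots,m\}$ directed toward $j$.

**(A4)** $W_j\ne W_0$ for all $j\ne0$.

Define

$$\Delta=\min_{j\ne0}W_j-W_0,\qquad H(S)=\min_{i\in S,\ j\notin S}(W_i+V_{ij}),$$

with $\Delta=+\infty$ if $m=0$. When $\Delta<0$, define also

$$\Theta=\max\{H(S):\ 0\in S,\ W_i\ge W_0\text{ for all }i\in S\}-W_0. \tag{4}$$

This positive, finite number is the barrier separating the rhythm from the classes of lower potential.

*Theorem 1*: Assume (A1)–(A4), and let $\beta_0>0$. For every sufficiently small $\delta>0$ there are $c,C,N_0,\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$ and $N_0\le N\le\infty$.

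(a) If $\Delta>0$, then $e^{cN/\varepsilon}\le\mathbf E\tau_\delta\le e^{CN/\varepsilon}$. For $N=\infty$ this means $\tau_\delta=\infty$.

(b) If $\Delta<0$, then $e^{(\Theta-\beta_0)/\varepsilon}\le\mathbf E\tau_\delta\le e^{(\Theta+\beta_0)/\varepsilon}$.

*Theorem 2*: Assume (A1)–(A4). The infinite population is permanently stochastically synchronous if and only if $\Delta>0$. Moreover, for all small $\varepsilon$:

(a) If $\Delta>0$, then $\sup_te(t)=O(\sqrt\varepsilon)$. There is also a solution with a nonconstant periodic law, period $T+O(\sqrt\varepsilon)$, and error $O(\sqrt\varepsilon)$.

(b) If $\Delta<0$, the supremum in (2) exceeds a positive constant independent of $\varepsilon$.

Individual cells leave the rhythm in both cases. When $\Delta>0$ they return quickly enough that only an exponentially small fraction is absent. When $\Delta<0$ they accumulate elsewhere, however large the population is. The proofs are in Appendices B–D.

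The criterion becomes explicit for weak coupling. Let $b(x,s)=F(x)+\kappa G(x,s)$, where $F,G,h$ are smooth and (A1) holds uniformly for small $\kappa\ge0$.

**(A5)** The chain recurrent set of $\dot x=F(x)$ consists of a hyperbolic attracting cycle $\zeta$ of period $T_0$, and finitely many hyperbolic equilibria, none attracting.

Let $\vartheta$ be the asymptotic phase, so that $\nabla\vartheta\cdot F=1$ and $\vartheta(\zeta(t))=t$. Put $Z(t)=\nabla\vartheta(\zeta(t))$. The usual phase coupling function and phase diffusion coefficient are

$$\Gamma(\theta)=\frac1{T_0}\int_0^{T_0}Z(t+\theta)\cdot G\big(\zeta(t+\theta),h(\zeta(t))\big)dt,\qquad D=\frac1{T_0}\int_0^{T_0}|v^TZ|^2dt.$$

Set

$$g=\Gamma-\Gamma(0),\qquad \Psi(\theta)=-\int_0^\theta g,\qquad d(\theta)=\max_{[\theta,\theta+T_0]}\Psi-\Psi(\theta).$$

*Proposition 1*: Assume (A5), that $g'(0)<0$, and that the zeros $\theta_0=0,\theta_1,\dots$ of $g$ modulo $T_0$ are simple. For small $\kappa>0$, (A2) and (A3) hold. The classes near $\zeta$ correspond to the $\theta_j$, and

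$$V_{ij}=\frac{2\kappa}D\hat V_{ij}+o(\kappa),\qquad W_j-W_0=\frac{2\kappa}D\big(d(0)-d(\theta_j)\big)+o(\kappa). \tag{5}$$

Here $\hat V_{ij}$ is the smaller of the total ascents of $\Psi$ along the two arcs from $\theta_i$ to $\theta_j$. Every other class has potential greater than $W_0$.

For a diffusion on a circle the expression $-d(\theta)$ is known [16]. Appendix E derives it for the full cell model.

### An Example

Take any cell satisfying (A5), with time scaled so that $T_0=2\pi$. One explicit choice is $\dot z=(\mathrm i-1)z+2z/(1+|z|^2)$ in the complex plane. Use a single autoinducer, with

$$h=2+\cos\vartheta+\cos2\vartheta,\qquad G=-2s\,(\alpha\sin\vartheta+\sin2\vartheta)F$$

near the cycle. Cut these functions off smoothly away from the cycle and for large $|s|$. Then

$$g(\theta)=-\alpha\sin\theta-\sin2\theta,\qquad \Psi(\theta)=\text{const}-\alpha\cos\theta-\tfrac12\cos2\theta.$$

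For each $\alpha\in(-2,2)$ and small $\kappa$, the synchronous rhythm is linearly stable for every $N$. The driven cell also has an attracting antiphase state, so it is not a contraction. The minima of $\Psi$ are at $0$ and $\pi$, and

$$d(0)=(\alpha+2)^2/4,\qquad d(0)-d(\pi)=2\alpha.$$

For $0<\alpha<2$, the population is therefore permanently stochastically synchronous.

For $-2<\alpha<0$, its lifetime saturates. Each cut in (4) is crossed by the route from $0$ over a maximum of $\Psi$ to $\pi$. This bounds $\Theta$ from above, and $S=\{0\}$ gives the matching lower bound. By (5),

$$\Theta=\frac{\kappa(\alpha+2)^2}{2D}+o(\kappa).$$

Thus, in the weak-coupling limit, linear stability places the threshold at $\alpha=-2$, while permanent synchronization begins at $\alpha=0$.

### Synthesis

The design rule of [1] minimizes an attenuation constant. For permanent synchronization under (A1)–(A4), a finite constant exists exactly when $\Delta>0$. There are two ways to secure this without knowing $v$.

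First, suppose that the basin of $\xi_0$ for the driven cell is dense. Then $V_{j0}=0$ for all $j$, so $W_0=0$, while $W_j\ge\min_{i\ne0}V_{0i}>0$ for $j\ne0$. For all-to-all coupling, the LMIs of [1] give the special case in which the driven cell is a contraction.

Second, under the hypotheses of Proposition 1, choose the coupling so that

$$d(0)>d(\theta_j)\qquad\text{for all }j\ne0. \tag{6}$$

For each invertible $v$, this gives $\Delta>0$ when $\kappa$ is small. Increasing the local synchronization rate $|g'(0)|$ is no substitute for (6). In the example, a larger second harmonic increases this rate but leaves $d(0)-d(\pi)$ unchanged.

## Conclusion and Outlook

Under (A1)–(A4) and for weak noise, the mean lifetime of a quorum-sensing rhythm either grows exponentially with population size or stays bounded in it. The potential of one driven cell decides which alternative occurs, and gives the exponent in the bounded case.

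Several questions remain. (I) Ties in (A4) require estimates of prefactors. (II) We have not proved uniqueness or stability of the periodic law, or described the population after synchrony is lost. (III) Degenerate noise, discrete molecular noise and sparse coupling graphs are not covered. (IV) For a given parameter set of a gene circuit, including the one in [1], assumptions (A2)–(A4) must be checked separately.

## Method

No simulation is used. The proofs rely on the following standard results.

- *Schilder's theorem and the contraction principle* [12]. A continuous image of $\sqrt\varepsilon\,w$ satisfies the large deviation principle, with rate equal to the infimum of $\frac12\int|\dot w|^2$ over preimages.
- *The Markov chain tree theorem* [12, Ch. 6]. In a finite irreducible chain, the stationary weight of $j$ is proportional to the sum, over spanning trees directed toward $j$, of the products of their rates.
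- *Well-posedness* [17]. McKean–Vlasov equations with Lipschitz coefficients have unique solutions. Their laws depend continuously on time and on the initial law in the quadratic Wasserstein metric.
- *Measurable selection* [18]. An upper semicontinuous function has a Borel maximizer over a closed ball whose center and radius vary continuously.
- *Persistence and recurrence* [19, 20]. Compact normally hyperbolic manifolds persist under small smooth perturbations. The chain recurrent set of a dissipative map depends upper semicontinuously on the map, and its chain components are invariant and internally chain transitive.

## Appendices

### A. Notations and elementary facts

Constants $c,C>0$ may change from line to line and never depend on $\varepsilon$ or $N$. We write $|w|_\infty=\max_{[0,T]}|w|$ and $\|u\|=\langle|u|^2\rangle^{1/2}$.

Let $\ell$ be the linear functional with $\ell M_\parallel=\ell$ and $\ell\dot\xi(0)=1$. The matrices $e^{AT}$, $M_\perp$ and $M_\parallel-\dot\xi(0)\ell$ have spectral radius less than one. Choose Euclidean norms $|\cdot|_A$, $|\cdot|_\perp$, $|\cdot|_\parallel$ in which they respectively contract by a factor $\lambda_0<1$. Scale them so that $|\cdot|_\parallel\ge|\cdot|_\perp$.

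By (A1), $\Phi$ is globally Lipschitz and $\Phi(x,w)=e^{AT}x+O(1+|w|_\infty)$. Adding an affine function of time to a trajectory of (3) changes its control, in $L_2$, by at most a constant times the displacement of the endpoints. Hence $\sqrt J$ is Lipschitz, and

$$c|y-\varphi(x)|^2\le J(x,y)\le C|y-\varphi(x)|^2. \tag{7}$$

It follows that $V$ is continuous. It also satisfies the triangle inequality.

By (7), points of $\mathcal A$ are chain recurrent for $\varphi$, so the classes are compact. By continuity of $V$, every $\omega$-limit set of $\varphi$ lies in one class. Since $\xi_0$ is an attracting fixed point, (7) gives $V(\xi_0,y)>0$ for $y\ne\xi_0$.

Finally, consider the chain with rates $e^{-V_{ij}/\varepsilon}$. Its stationary fluxes into and out of a nonempty proper subset $S$ are equal. Applying the tree theorem and letting $\varepsilon\to0$ gives

$$H(S)=H(S^c). \tag{8}$$

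### B. One cell under a perturbed signal

An *$\eta$-chain* is a process $Y_k$, adapted to a filtration $\mathcal F_k$, such that

$$|Y_{k+1}-\Phi(Y_k,\sqrt\varepsilon\,w_k)|\le\eta(1+|Y_k|+\omega_k),\qquad \omega_k=\sqrt\varepsilon\,|w_k|_\infty. \tag{9}$$

Here $w_k$ is a Wiener process on $[0,T]$ that is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. The perturbation may depend on the past, on $w_k$, and on other cells. For small $\eta$ there is a $\lambda_1<1$ with

$$|Y_{k+1}|_A\le\lambda_1|Y_k|_A+C(1+\omega_k). \tag{10}$$

Let $U_i$ be the open $\rho$-neighborhood of $K_i$ in $|\cdot|_\perp$, and let $U=\bigcup_i U_i$. The estimates below are uniform over $\eta$-chains, so they also hold conditionally after a stopping time.

*Lemma 1*: Let $\beta>0$. For every sufficiently small $\rho$ there are $k_0$ and $\eta>0$ such that the following hold for small $\varepsilon$.

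(i) From $U_i$, the probability of visiting $U_j$, $j\ne i$, within $k_0$ steps is at least $e^{-(V_{ij}+\beta)/\varepsilon}$. The probability that the next visit to $U$ is in $U_j$ is at most $e^{-(V_{ij}-\beta)/\varepsilon}$.

(ii) From $U_0$, we have $\mathbf P(Y_1\notin U_0)\le e^{-c/\varepsilon}$.

(iii) From any $y$, the mean time to the next visit to $U$ is at most $C(1+|y|)$. For a specified $U_j$ it is at most $e^{C/\varepsilon}(1+|y|)$.

*Proof*: Take $\rho$ so small that the $\bar U_i$ are disjoint, $\varphi(\bar U_0)\subset U_0$, and $|V-V_{ij}|\le\beta/4$ on $\bar U_i\times\bar U_j$. By (10), there are a closed ball $B\supset U$ and a constant $C_0$ such that a chain starting at $y$ satisfies

$$\mathbf E|Y_k|_A\le|y|_A-1+C_01_B(y)\qquad\text{for all }k\ge1. \tag{11}$$

Put $R=2+\max V_{ij}$. By (7) and dissipativity, paths from $B$ of cost at most $R$ stay in a compact set. All $\varphi$-orbits from that set enter the open set $U$ within a bounded number of steps. A path segment of this length in that set which avoids $U$ therefore has cost bounded away from zero. Thus, for large $k_0$, any $k_0$-step path from $B$ that avoids $U$ after its initial point costs more than $R$.

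By compactness, we may also choose $k_0$ so that every point of $\bar U_i$ is joined to $K_j$ in at most $k_0$ steps at cost at most $V_{ij}+\beta/2$. Any path from $\bar U_i$ to $\bar U_j$ costs at least $V_{ij}-\beta/4$. A step from $\bar U_0$ out of $U_0$ costs at least $c$, and a step from $B$ to $K_j$ costs at most $C$.

Compare $Y$ with the unperturbed chain driven by the same $w_k$. Over $k_0$ steps, the latter satisfies the large deviation bounds with the path cost as rate, uniformly for initial points in $B$. If $\omega_k\le R'$ for all $k<k_0$, the two chains differ by at most $C(k_0,R')\eta$.

Choose $R'$ so large that the complementary event has an exponential rate exceeding all the costs just considered. The path cost is continuous and has compact sublevel sets over $B$. For small $\eta$, the bounds therefore pass to $Y$ with arbitrarily small loss in the exponents. In particular, from $B$ the probability of avoiding $U$ for $k_0$ steps is at most $e^{-(R-1)/\varepsilon}$. This proves (i) and (ii).

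For (iii), let $\sigma$ be the hitting time in question. Let $p$ be a lower bound for the probability of hitting the target from $B$ within $k_0$ steps. We can take $p=1/2$ for $U$ and $p=e^{-C/\varepsilon}$ for $U_j$. Then $\sum_l\mathbf P(\sigma>lk_0,\ Y_{lk_0}\in B)\le1/p$. Summing (11) over blocks of $k_0$ steps gives

$$\sum_{l\ge0}\mathbf P(\sigma>lk_0)\le|y|_A+C_0/p.\qquad\square$$

*Lemma 2*: Let $Y_0\in U_r$, and let $\mathcal R$ be a nonempty set of indices. Let $\sigma$ be the first $k\ge1$ with $Y_k\in\bigcup_{j\in\mathcal R}U_j$, and put $\nu_i=\mathbf E\#\{0\le k<\sigma:Y_k\in U_i\}$. For small $\varepsilon$:

(i) If $r\in\mathcal R$, then $\nu_i\le e^{(W_r-W_i+3m\beta)/\varepsilon}$ for all $i$.

(ii) If $r\notin\mathcal R$, then $\nu_r\le e^{(H^*-W_r+3m\beta)/\varepsilon}$, where $H^*=\max\{H(S):r\in S,\ S\cap\mathcal R=\emptyset\}$.

*Proof*: The $\nu_i$ are finite by Lemma 1(iii). Let $S$ be nonempty and disjoint from $\mathcal R$. Record the indices of the successive visits to $U$ in $[0,\sigma]$. Let $n_+$ and $n_-$ be the mean numbers of passages of this sequence out of and into $S$. The last index is outside $S$, so $n_+=n_-+1_{r\in S}$. By Lemma 1(i),

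$$n_-\le\sum_{j\notin S,\ i\in S}\nu_je^{-(V_{ji}-\beta)/\varepsilon}.$$

Now let $i\in S$ and $j\notin S$. Suppose that a visit to $U_i$ at time $k<\sigma$ is followed within $k_0$ steps by a visit to $U_j$. Then a passage out of $S$ is completed in $(k,\min(k+k_0,\sigma)]$. Each passage is counted for at most $k_0$ values of $k$. Hence

$$n_+\ge k_0^{-1}\nu_ie^{-(V_{ij}+\beta)/\varepsilon}.$$

Choose $(i,j)$ attaining $H(S)$, use (8), and put $\chi_i=\nu_ie^{W_i/\varepsilon}$. For small $\varepsilon$ we obtain

$$\min_S\chi\le e^{3\beta/\varepsilon}\max\Big\{\max_{S^c}\chi,\ 1_{r\in S}\,e^{H(S)/\varepsilon}\Big\}. \tag{12}$$

In case (i), $\nu_r=1$ and $\chi$ vanishes on the rest of $\mathcal R$. Apply (12) to $S=\{i:\chi_i\ge z\}$ as $z$ descends through the values of $\chi$ above $\chi_r$. In case (ii), $\chi$ vanishes on $\mathcal R$, and we let $z$ descend through the positive values of $\chi$ not exceeding $\chi_r$. In either case there are at most $m$ steps, which gives the claim. $\square$

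Put $\beta_1=(3m+2)\beta$. From now on $\beta$ is so small that $2\beta_1<|W_j-W_0|$ for $j\ne0$, that $3\beta_1<\beta_0$, and that $2\beta_1<\Theta$ if $\Delta<0$.

For a bounded upper semicontinuous function $\psi\ge0$, define

$$Q\psi(x)=\mathbf E\max\big\{\psi(y):|y-\Phi(x,\sqrt\varepsilon\,w)|\le\eta(1+|x|+\sqrt\varepsilon|w|_\infty)\big\}.$$

By Fatou's lemma, $Q\psi$ is upper semicontinuous. Set

$$q_0=1_{U_0^c},\qquad q_{l+1}=1_{U_0^c}\,Qq_l,\qquad \bar q(l)=\sup_{U_0}Qq_{l-1}.$$

By measurable selection, $\bar q(l)$ is the supremum of $\mathbf P(Y_1,\dots,Y_l\notin U_0)$ over $\eta$-chains starting in $U_0$.

*Lemma 3*: Let $L_\varepsilon=\infty$ if $\Delta>0$, and $L_\varepsilon=e^{(\Theta-2\beta_1)/\varepsilon}$ if $\Delta<0$. For small $\varepsilon$,

$$\sum_{1\le l\le L_\varepsilon}\bar q(l)\le e^{-c/\varepsilon}. \tag{13}$$

If $\Delta<0$, every $\eta$-chain also satisfies, for every $L$,

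$$\mathbf E\#\{k<L:Y_k\in U_0\}\le e^{(\Theta+\beta_1)/\varepsilon}+Le^{-c/\varepsilon}. \tag{14}$$

*Proof*: Let $S$ contain all indices if $\Delta>0$, and let it attain (4) otherwise. Apply Lemma 2(i) with $r=0$ and $\mathcal R=\{0\}\cup S^c$. Then $\nu_i\le e^{-c/\varepsilon}$ for $i\ne0$.

Each visit counted by these $\nu_i$ is followed by a stay outside $U$ of mean length at most $C$. The initial stay outside $U$ has mean length at most $C\,\mathbf E[1_{Y_1\notin U_0}(1+|Y_1|)]$. This is exponentially small by Lemma 1(ii) and the Cauchy–Schwarz inequality. Therefore $\mathbf E(\sigma-1)\le e^{-c/\varepsilon}$, and

$$\mathbf P(Y_1,\dots,Y_l\notin U_0)\le e^{-c/\varepsilon}/l+\mathbf P(Y_\sigma\notin U_0). \tag{15}$$

If $\Delta<0$, the last term is at most

$$\sum_{i\in S,\ j\notin S}\nu_ie^{-(V_{ij}-\beta)/\varepsilon}\le e^{-(\Theta-\beta_1)/\varepsilon}.$$

Summing (15) then proves (13).

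If $\Delta>0$, the last term vanishes. By (10), $\sup_l\mathbf E|Y_l|^2\le C$. Lemma 1(iii), with the Markov and Cauchy–Schwarz inequalities, gives

$$\mathbf P(\sigma>2l)\le l^{-1}e^{C/\varepsilon}\,\mathbf E[1_{\sigma>l}(1+|Y_l|)]\le e^{C'/\varepsilon}l^{-3/2}.$$

Use (15) up to $l=e^{4C'/\varepsilon}$ and this estimate beyond it. Again (13) follows.

For (14), take $\mathcal R=\{j:W_j<W_0\}$. Lemma 2(ii), applied at the first visit to $U_0$, bounds the visits to $U_0$ before the first visit to $\bigcup_{j\in\mathcal R}U_j$. Afterwards, at most $L$ excursions from this union begin before time $L$. By Lemma 2(i), each contributes at most $e^{-c/\varepsilon}$ visits in the mean. $\square$

### C. The population over one period

We sample the population at times that follow its collective phase. Put $t_0=0$ and

$$u_k=x(t_k)-\xi_0,\qquad t_{k+1}=t_k+T-\ell\langle u_k\rangle,$$

where $\ell\langle u_k\rangle$ is truncated to $[-T/2,T/2]$. Cell indices are suppressed.

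Let $r_k=(t_{k+1}-t_k)/T$, which is known at time $t_k$. Conditionally on the past, the paths

$$w_k(t)=r_k^{-1/2}\big(w(t_k+r_kt)-w(t_k)\big),\qquad 0\le t\le T,$$

of the different cells are independent Wiener processes. Define $\omega_k$ as in (9), and put

$$a_k^2=\big\langle|u_k-\langle u_k\rangle|_\perp^2\big\rangle+|\langle u_k\rangle|_\parallel^2.$$

Thus $a_k$ is a norm of $u_k$, equivalent to $\|u_k\|$ uniformly in $N$.

*Lemma 4*: Let $\rho$ be sufficiently small and let $\eta>0$. There are $\delta_1>0$ and $\lambda_2<1$ with the following property. If $a_k+\|\omega_k\|\le\delta_1$, then every cell's step from $x(t_k)$ to $x(t_{k+1})$ satisfies (9), we have $e(t)\le C(a_k+\|\omega_k\|)$ on $[t_k,t_{k+1}]$, and

$$a_{k+1}\le\lambda_2a_k+C\|\omega_k\|+C\big\|u_k1_{x(t_k)\notin U_0}\big\|. \tag{16}$$

*Proof*: Put $y(t)=x(t_k+t)-\xi(t)$ and $z=a_k+\|\omega_k\|$. Apply Gronwall's inequality first in the norm $\|\cdot\|$ and then to each cell. For $0\le t\le r_kT$ it gives

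$$\|y(t)\|+|s(t_k+t)-h(\xi(t))|\le Cz,\qquad |y(t)|\le C(|u_k|+\omega_k+z).$$

This proves the bound on $e$.

Since $|r_k-1|\le Cz$, we can rescale time and compare each cell with (3). The resulting discrepancy is at most $Cz(1+|x(t_k)|+\omega_k)$. This gives (9) when $C\delta_1\le\eta$.

The linearized equation is $\dot y=\partial_xb\,y+\partial_sb\,h'\langle y\rangle$. Over one period it acts by $M_\parallel$ on the mean and by $M_\perp$ on deviations from the mean. By (A1), a Taylor remainder for an increment of size $t$ is at most $C\min(t,t^2)$. Also, $\xi(r_kT)-\xi_0=-\dot\xi(0)\ell\langle u_k\rangle+O(a_k^2)$. Hence

$$u_{k+1}=M_\perp(u_k-\langle u_k\rangle)+(M_\parallel-\dot\xi(0)\ell)\langle u_k\rangle+R_k,$$

where

$$\|R_k\|\le C\big(a_k^2+\|\omega_k\|+\|\min(|u_k|,|u_k|^2)\|\big).$$

The last norm is at most $C\rho a_k+\|u_k1_{x(t_k)\notin U_0}\|$, and these constants do not depend on $\rho$. Take $\lambda_2=\lambda_0+C\rho+C\delta_1<1$. $\square$

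The constants are chosen in the order $\beta,\rho,k_0,\eta,\delta_1,\delta$, and then $N_0,\varepsilon_0$.

For each cell, define $Y_0=x(t_0)$. Set $Y_{k+1}=x(t_{k+1})$ as long as the hypothesis of Lemma 4 has held at all steps up to $k$. From its first failure onward, set $Y_{k+1}=\Phi(Y_k,\sqrt\varepsilon\,w_k)$. These processes are $\eta$-chains for the common filtration.

They are not independent. However, $\psi_i(Y^i_{k+1})$ is bounded by the maximum in the definition of $Q$, which involves only $Y^i_k$ and the noise of cell $i$. Consequently,

$$\mathbf E\Big[\prod_i\psi_i(Y^i_{k+1})\,\Big|\,\mathcal F_k\Big]\le\prod_iQ\psi_i(Y^i_k). \tag{17}$$

### D. Proofs of Theorems 1 and 2

*Lower bounds in Theorem 1.* Let $\pi_k=\langle1_{Y_k\notin U_0}\rangle$. Suppose first that $N<\infty$. Fix $k\le L_\varepsilon$, a set $I$ of cells, and times $k_i<k$ for $i\in I$.

Consider the event that, for each $i\in I$, the last visit of $Y^i$ to $U_0$ in $[0,k]$ is at $k_i$. Apply (17) backward in time. For cell $i$, use $q_{k-l}$ at times $l>k_i$ and the constant $\bar q(k-k_i)$ at times $l\le k_i$. The event then has probability at most $\prod_{i\in I}\bar q(k-k_i)$. Summing over the $k_i$ and using (13),

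$$\mathbf P(Y_k^i\notin U_0\text{ for all }i\in I)\le e^{-c|I|/\varepsilon}.$$

For fixed $z>0$ it follows that $\mathbf P(\pi_k>z^2)\le2^Ne^{-cz^2N/\varepsilon}$. Since $|w|_\infty^2$ has an exponential moment, $\mathbf P(\|\omega_k\|>z)\le C^Ne^{-cz^2N/\varepsilon}$. Thus, for small $\varepsilon$ and $L\le L_\varepsilon$, the event

$$\pi_k\le z^2\quad\text{and}\quad\|\omega_k\|\le z\qquad\text{for all }k<L \tag{18}$$

has probability at least $1-Le^{-c_1N/\varepsilon}$, where $c_1>0$ depends on $z$. For $N=\infty$, (18) holds deterministically, because $\pi_k\le e^{-c/\varepsilon}$ and $\|\omega_k\|\le C\sqrt\varepsilon$.

By (10), $|Y_k|\le C+C\sum_{l<k}\lambda_1^{k-l}\omega_l$. On (18), therefore,

$$\|(Y_k-\xi_0)1_{Y_k\notin U_0}\|\le C\sqrt{\pi_k}+C\max_{l<k}\|\omega_l\|\le Cz.$$

If $z$ is small, induction with (16) gives $Y_k=x(t_k)$ and $a_k\le Cz$ for $k\le L$. Hence

$$e(t)\le Cz\qquad\text{for }t\le LT/2. \tag{19}$$

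Fix $z$ with $Cz<\delta$. If $\Delta>0$, take $L=\lfloor e^{c_1N/(2\varepsilon)}\rfloor$, or arbitrary $L$ when $N=\infty$. If $\Delta<0$, take $L=\lfloor L_\varepsilon\rfloor$ and $c_1N_0>\Theta$. This proves both lower bounds.

*Upper bound in Theorem 1(a).* Before $\tau_\delta$, both $\langle x\rangle$ and $\langle b(x,s)\rangle$ are bounded. An exit is therefore forced if the increment of $\sqrt\varepsilon\,v\langle w\rangle$ over a unit interval exceeds a fixed constant in norm. These events are independent for successive intervals, and each has probability at least $e^{-CN/\varepsilon}$.

*Upper bound in Theorem 1(b).* Start from any configuration with $e<\delta$, whose nearest phase is $\theta\in[0,T)$. Begin the sampling at $t_0=T-\theta$, and let $L=\lceil e^{(\Theta+2\beta_1)/\varepsilon}\rceil$.

Suppose that $\tau_\delta>2T(L+1)$. Suppose also that the root-mean-square of the maximal noise increments is at most $\delta$ on $[0,t_0]$, and that $\|\omega_k\|\le\delta$ for $k<L$. Gronwall's inequality gives $a_0\le C\delta$. We claim that $a_k\le C_1\delta$ for all $k\le L$, with a suitable constant $C_1$.

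Assume this at step $k$, and let $\theta_k$ attain $e(t_k)$. Then $|\xi(\theta_k)-\xi_0|\le e(t_k)+\|u_k\|=O(\delta)$. If $\delta$ is small relative to $\rho$, every cell outside $U_0$ therefore satisfies $|u_k|\le2|x(t_k)-\xi(\theta_k)|$. The last norm in (16) is thus at most $2\delta$, and the claim follows by induction.

In particular, $Y_k=x(t_k)$ and $\pi_k\le C\delta^2/\rho^2\le1/2$. The cells thus make at least $L/2$ visits to $U_0$ on average. By (14),

$$\mathbf P\big(\tau_\delta>2T(L+1)\big)\le2e^{-\beta_1/\varepsilon}+2e^{-c/\varepsilon}+(L+1)e^{-cN/\varepsilon}\le\tfrac12$$

for large $N_0$ and small $\varepsilon$. The Markov property of the finite population gives $\mathbf E\tau_\delta\le4T(L+1)$. For $N=\infty$, the last error term is absent and $\tau_\delta$ is deterministic, so $\tau_\delta\le2T(L+1)$. Theorem 1 is proved. $\square$

*Proof of Theorem 2(a).* For $N=\infty$, (18) holds for all $L$ with $z=C\sqrt\varepsilon$. Then (19) gives $\sup_te(t)=O(\sqrt\varepsilon)$, and hence (2).

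To construct the periodic law, let $\mathcal M$ map an initial law $\mu$ to the law at the next sampling time. Consider the set $\mathcal C$ of laws satisfying

$$a(\mu)\le C_2\sqrt\varepsilon,\qquad \int|x|_A^4\,d\mu\le C_3,\qquad \int q_l\,d\mu\le\sum_{j>l}\bar q(j)\quad(l\ge0),$$

where $a(\mu)$ is the corresponding value of $a_0$. This set contains the point mass at $\xi_0$. It is convex, because

$$a(\mu)^2=\langle|u|_\perp^2\rangle+\big(|\langle u\rangle|_\parallel^2-|\langle u\rangle|_\perp^2\big)$$

is a linear function of $\mu$ plus a nonnegative quadratic form of its mean.

For small $\varepsilon$, Lemma 4 applies to every $\mu\in\mathcal C$. By (10), $\mathcal M$ preserves the moment bound if $C_3$ is large. It preserves the third condition because

$$\int q_l\,d\mathcal M\mu\le\int Qq_l\,d\mu\le\bar q(l+1)+\int q_{l+1}\,d\mu.$$

The case $l=0$ of that condition and (13) give $\mu(U_0^c)\le e^{-c/\varepsilon}$. By Hölder's inequality, the last norm in (16) is at most $\sqrt\varepsilon$. So $\mathcal M$ also preserves the first condition if $C_2$ is large.

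By the moment bound, the weak closure of $\mathcal C$ is compact, and its weak and quadratic Wasserstein topologies agree. The map $\mathcal M$ is continuous on this convex closure and maps it into itself. The Schauder–Tychonoff theorem gives a fixed point.

The solution starting from this fixed point has a periodic law with period $T+O(\sqrt\varepsilon)$. Over one period it stays within $O(\sqrt\varepsilon)$ of $\xi(t)$ in root mean square, so its law is not constant.

*Proof of Theorem 2(b).* Suppose that the supremum in (2) is at most $z^2$. The mean $\bar x=\mathbf Ex$ satisfies $\dot{\bar x}=b(\bar x,h(\bar x))+O(z)$. Since $\xi$ is exponentially orbitally stable, $\bar x$ stays within $Cz$ of its orbit if $z$ is small. Thus $e(t)\le Cz$ for all $t$. This contradicts Theorem 1(b) when $Cz<\delta$. $\square$

### E. Proof of Proposition 1

*The classes.* The cycle $\zeta$ persists as a hyperbolic attracting cycle $\xi$ of the synchronous equation. Integrating $\dot\vartheta=1+\kappa\nabla\vartheta\cdot G$ along it gives $T=T_0(1-\kappa\Gamma(0))+O(\kappa^2)$. Choose the time origin so that $\vartheta(\xi_0)=0$.

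The map $\varphi$ has an attracting invariant circle within $O(\kappa)$ of $\zeta$. On it, $\varphi$ has the form $\theta\mapsto\theta+\kappa T_0g(\theta)+o(\kappa)$ in $C^1$. Its fixed points are hyperbolic and correspond to the $\theta_j$. Since $g'(0)<0$, the fixed point $\xi_0$ is attracting, which gives (A2).

The equilibria in (A5) continue to hyperbolic, nonattracting fixed points. By upper semicontinuity and invariance, the chain recurrent set of $\varphi$ lies in the union of these points and the circle. Internal chain transitivity leaves only fixed points on the circle. So the classes are exactly the fixed points just described, and (A3) holds.

*The costs.* By (7), paths of cost $O(\kappa)$ that start on the circle stay within $O(\sqrt\kappa)$ of $\zeta$. Integrating $\dot\vartheta$ over one step of such a path, from phase $\theta$, gives the phase increment

$$\theta'-\theta=\kappa T_0\big(g(\theta)+o(1)\big)+\int_0^T\big(Z(t+\theta)+o(1)\big)\cdot v\dot w\,dt. \tag{20}$$

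The errors are uniform, and $\theta'-\theta=O(\sqrt\kappa)$. By the Cauchy–Schwarz inequality, the step costs at least

$$\frac{1-o(1)}{2DT_0}\Big(\theta'-\theta-\kappa T_0\big(g(\theta)+o(1)\big)\Big)^2.$$

Fix $\beta>0$ and use $(x+y)^2\ge4xy$. For small $\kappa$, a forward step costs at least

$$(1-o(1))\frac{2\kappa}D\int_\theta^{\theta'}(-g-\beta)_+.$$

A backward step satisfies the analogous bound with $(g-\beta)_+$. A path between two fixed points traverses one of the two arcs joining them. Summing over its steps and letting $\beta\to0$ gives the lower bound for $V_{ij}$ in (5).

For the upper bound along the forward arc, use at each step the control

$$\dot w=\kappa D^{-1}p(\theta)\,v^TZ(t+\theta),\qquad p=2(-g)_++\beta.$$

By (20), the phase advances by $\kappa T_0(|g|+\beta+o(1))$, at cost $(1+o(1))\kappa^2T_0p^2/(2D)$. Since $p\le2(|g|+\beta)$, the cost per unit phase is at most $(1+o(1))\kappa p/D$. The path stays within $O(\kappa)$ of $\zeta$, so the final step onto the target costs $O(\kappa^2)$. The backward arc is treated in the same way. Letting $\beta\to0$ proves the first formula in (5).

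*The potentials.* Reaching a class off the circle from one on it costs at least a constant independent of $\kappa$. So the classes off the circle have $W_j\ge c$.

The stable manifolds of these classes have measure zero, and every orbit converges to a class. By continuity of $V$, each class off the circle therefore reaches some class on it at zero cost. For a root on the circle, the minimal tree thus costs $O(\kappa)$ and can be computed using only the classes on the circle.

The costs $\hat V_{ij}$ are additive along minimizing arcs. We may therefore restrict to trees whose arrows join neighboring zeros [12, Ch. 6, Lemma 4.1]. Such a tree omits one arc between neighbors, on which $\Psi$ is monotone. Let $y\in[\theta_j,\theta_j+T_0]$ be the higher endpoint of that arc. The cost of the tree directed toward $\theta_j$ is

$$\int_{\theta_j}^y(-\Psi')_++\int_y^{\theta_j+T_0}(\Psi')_+=\int_0^{T_0}(\Psi')_+-\big(\Psi(y)-\Psi(\theta_j)\big).$$

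Its minimum is a constant minus $d(\theta_j)$. This proves the second formula in (5). $\square$

## References

[1] C. Li, L. Chen, K. Aihara, Stochastic synchronization of genetic oscillator networks, *BMC Syst. Biol.* 1, 6 (2007).

[2] J. Garcia-Ojalvo, M. B. Elowitz, S. H. Strogatz, Modeling a synthetic multicellular clock: repressilators coupled by quorum sensing, *Proc. Natl. Acad. Sci. USA* 101 (2004).

[3] L. Scardovi, M. Arcak, E. D. Sontag, Synchronization of interconnected systems with applications to biochemical networks: an input-output approach, arXiv:0903.1882.

[4] Q.-C. Pham, N. Tabareau, J.-J. Slotine, A contraction theory approach to stochastic incremental stability, arXiv:0704.0926.

[5] L. M. Pecora, T. L. Carroll, Master stability functions for synchronized coupled systems, *Phys. Rev. Lett.* 80 (1998).

[6] D. Golomb, D. Hansel, B. Shraiman, H. Sompolinsky, Clustering in globally coupled phase oscillators, *Phys. Rev. A* 45 (1992).

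[7] M. Scheutzow, Periodic behavior of the stochastic Brusselator in the mean-field limit, *Probab. Theory Relat. Fields* 72 (1986).

[8] E. Luçon, C. Poquet, Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction: a slow-fast dynamics approach, *Commun. Math. Phys.* 373 (2020).

[9] J.-C. Mourrat, L. Pillaud-Vivien, Oscillating solutions to the mean-field Langevin descent-ascent flow, arXiv:2604.11134.

[10] S. Herrmann, J. Tugaut, Stationary measures for self-stabilizing processes: asymptotic analysis in the small noise limit, *Electron. J. Probab.* 15 (2010).

[11] S. Banerjee, Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle, arXiv:2610.08755.

[12] M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[13] Y. Kifer, A discrete-time version of the Wentzell–Freidlin theory, *Ann. Probab.* 18 (1990).

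[14] H. Schneider, M. H. Schneider, Max-balancing weighted directed graphs and matrix scaling, *Math. Oper. Res.* 16 (1991).

[15] A. A. Puhalskii, Large deviation limits of invariant measures, *Stoch. Dyn.* (2023).

[16] A. Faggionato, D. Gabrielli, A representation formula for large deviations rate functionals of invariant measures on the one dimensional torus, *Ann. Inst. H. Poincaré Probab. Stat.* 48 (2012).

[17] A.-S. Sznitman, Topics in propagation of chaos, *Lecture Notes in Math.* 1464, Springer, 1991.

[18] D. P. Bertsekas, S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[19] M. W. Hirsch, C. C. Pugh, M. Shub, *Invariant Manifolds*, Springer, 1977.

[20] C. Conley, *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, 1978.
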